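\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\nats{\mathbb{N}}
\def\ints{\mathbb{Z}}
\def\rats{\mathbb{Q}}
\def\vars{\mathcal{X}}
\def\gain{\mathrm{gain}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Bounded Relaxations: Context-Free Reachability with One Quadratic
Cost Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{quadratic cost} maps a word to an integer linear combination of its
numbers of letters and of two-letter scattered subwords. We prove that the
following problem is decidable: given a context-free language $L$, a semilinear
set $\Lambda$, one quadratic cost $z$ and an integer $k$, is there a word of $L$
with Parikh image in $\Lambda$ and cost exactly $k$? The same holds for cost at
most $k$. Bounded subsets of $L$ can retain all Parikh images, but in general
they cannot retain the costs as well. We therefore enlarge $L$: certain
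subderivations may be replaced by their Parikh images, at a penalty. For each
penalty, an optimal derivation for every Parikh image lies in a computable
bounded set, and a large enough penalty answers the threshold question
correctly. An interpolation argument then handles exact values.

We give two applications. Reachability is decidable for recursive programs with
untested integer counters and one untested accumulator that adds up affine
functions of the counters. Membership in context-free subsets is decidable in
every Heisenberg group $H_{2n+1}(\ints)$.
\end{abstract}

\section{Introduction}

The control paths of a recursive program form a context-free language $L$. A
language is \emph{bounded} if it is contained in some $w_1^*\cdots w_\ell^*$.
Every context-free language has a bounded subset with the same Parikh image
\cite{LL79,BL81}. Ganty, Majumdar and Monmege \cite{GMM} made this theorem
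constructive and used it to underapproximate the reachable configurations of
recursive counter programs. When the instructions commute, nothing is lost.
When they do not, iterating the construction finds every reachable
configuration, but it need not stop on an unreachable one.

We study a basic way in which instructions fail to commute. The program has
integer counters $x$, changed by constants, and an \emph{accumulator} $y$,
changed by instructions such as $y:=y+x_1$. The accumulator may record, for
instance, the memory in use summed over time. Its final value counts ordered
pairs of instructions along the path, so it is a quadratic cost. For such a
cost, bounded underapproximation is incomplete.

\begin{example}\label{ex}
Let $L=\{a^jb^jc\mid j\in\nats\}^*$, and let $z(w)$ be the number of scattered
subwords $ab$ of $w$ minus the number of scattered subwords $ba$. A word with
exponents $j_1,\dots,j_n$ has cost $\sum j_i^2$. Hence $(a^jb^jc)^n$ is the only
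word of $L$ with its Parikh image and its cost. No language
$w_1^*\cdots w_\ell^*$ contains all these words: for large $j$, a word $w_i$
containing $c$ can be used at most once, which bounds $n$. \qed
\end{example}

We show that reachability is decidable nevertheless. The paper makes three
contributions.

\head{Bounded relaxations.}
We let certain procedure calls be replaced by \emph{summaries}, which have the
same Parikh image and forget the order of the letters. Summaries are charged at
a rate $D$. For every $D$ we compute a bounded set of relaxed derivations that
contains a cheapest one for each Parikh image. We then prove, after a
normalization of the grammar, that if no word satisfying the semilinear
constraint has cost at most $k$, then for some $D$ no relaxed derivation has.
This decides the threshold problem.

\head{Exact values.}
We decide whether the cost can equal $k$. Either derivations can be rearranged
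enough to fill the gaps between their costs, or they are so rigid that a bounded
subset retains all costs. A well-quasi-order combines the two cases.

\head{Recursive programs and Heisenberg groups.}
We deduce that reachability is decidable for recursive programs with any number
of untested integer counters and one untested accumulator, and that membership
in context-free subsets of $H_{2n+1}(\ints)$ is decidable. The problem becomes
undecidable with sufficiently many quadratic costs, or with one cubic cost. Our
proof gives no complexity bound.

\head{Related Work.}
On a language $w_1^*\cdots w_\ell^*$ our problem is a single quadratic equation
over $\nats$, which Grunewald and Segal \cite{GS04} showed to be decidable.
K\"onig, Lohrey and Zetzsche \cite{KLZ} used this for the knapsack problem in
the Heisenberg group. Colcombet, Ouaknine, Semukhin and Worrell \cite{COSW}
decided submonoid membership in all $H_{2n+1}(\ints)$. The closest work is that
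of Bodart \cite{Bodart}. He decided rational subset membership in $H_3(\ints)$
by replacing a regular language with a bounded one that has the same image. He
conjectured decidability for all $H_{2n+1}(\ints)$, and Shafrir \cite{Shafrir}
treated rational subsets of a particular shape. The conjecture is the regular
case of our Corollary~\ref{cor:heis}. Our subject is the context-free case,
where Example~\ref{ex} rules out passing to a bounded subset. We know of no
earlier decision procedure for it, even in $H_3(\ints)$. Decidability results
for pushdown systems with reversal-bounded \cite{HL11} or nonnegative
\cite{GKM} counters concern updates by constants only.

Several ingredients have precedents. Lemma~\ref{lem:sat} imitates a step of
Kosaraju's algorithm \cite{Kosaraju}. Taking lexicographically least
representatives to obtain few long powers goes back to Shirshov
\cite{Shirshov}. Removing a direction on which a quadratic form vanishes is
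standard in integer quadratic programming \cite{DDM}. The order on derivations
in Sect.~\ref{sec:exact} and its amalgamation property come from
\cite{LPSS,ASSZ}, and adjusting a cost by permuting factors is used in
\cite{COSW,Bodart}.

\section{Preliminaries}

\head{Words and Area.}
We identify the $d$ letters of an alphabet $\Sigma$ with the unit vectors of
$\ints^d$. It is convenient to allow any vector of $\rats^d$ as a letter. The
Parikh image $\Pi(w)$ is the sum of the letters of $w$. A \emph{quadratic cost}
on $\Sigma^*$ is a function
\[ z(a_1\cdots a_n)=\sum_i\alpha(a_i)+\sum_{i<j}\beta(a_i,a_j), \]
where $\alpha$ is a linear and $\beta$ a bilinear form, both with integer
coefficients. Let $\omega(x,x')=\beta(x,x')-\beta(x',x)$. A word used as an
argument of $\omega$ stands for its Parikh image. The \emph{area} of a word is
$A(a_1\cdots a_n)=\sum_{i<j}\omega(a_i,a_j)$. Thus
$A(uv)=A(u)+A(v)+\omega(u,v)$, and palindromes have area $0$.

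The function $2z-A$ is an integer polynomial of degree at most $2$ in the Parikh
image. After doubling $z$ and the target $k$, we may therefore assume
\[ z(w)=A(w)+p(\Pi(w)) \]
for such a polynomial $p$. We write $q$ for its homogeneous quadratic part.

\head{Trees and Instances.}
Our grammars $G$ have a set $\vars$ of variables, all reachable and productive,
and productions of the forms $X\to aYZ$ and $X\to a$. This form is obtained from
Chomsky normal form by adding a letter that the cost and the constraint ignore.
The empty word is checked separately.

A \emph{tree} is a derivation tree whose nodes are labelled by productions. It
is \emph{complete} if its root carries the start variable. We apply $\Pi$, $A$
and $z$ to a tree through its yield. The \emph{size} $|t|$ is the sum of the
entries of $\Pi(t)$.

An \emph{instance} consists of $G$, $z$ and a linear set $\Lambda=b+M$, where
the monoid $M$ is generated by nonzero periods $\pi_1,\dots,\pi_e\in\nats^d$. A
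complete tree is \emph{admissible} if its Parikh image is in $\Lambda$.

By a product construction we may decorate nodes with finitely many labels and
restrict to a regular set of trees. For example, the trees with
$z\equiv k\pmod g$ form a regular set. We may also give each production a letter
of its own, pulling back $z$ and $\Lambda$. These operations turn an instance
into finitely many \emph{derived} instances.

\head{Pumps and Families.}
A \emph{context} is a tree with one hole. Its \emph{spine} is the path from the
root to the hole. A \emph{pump} $P$ is a nonempty context with the same variable
at the root and at the hole. Its yield consists of two \emph{blocks} $(u,v)$,
to the left and to the right of the hole. We put $\Pi(P)=\Pi(uv)$, and define
$|P|$ as for trees. The product $PW$ places $W$ in the hole of $P$. A pump is
\emph{simple} if no variable repeats on its spine, apart from the two ends. A
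\emph{run} in a tree is an occurrence of $P^j$, with $P$ simple and $j\geq1$.

A \emph{family} $r$ in a tree or context $t$ is a list of pumps
$P_1,\dots,P_\ell$, each attached to a node that carries its variable. Pumps
attached to the same node are ordered. Inserting them gives $t+r$. For
$y\in\nats^\ell$, the family $r^y$ consists of the pumps $P_i^{y_i}$ with
$y_i>0$, and $nr$ stands for $r^{(n,\dots,n)}$. The union of two families is
written $r+r'$. We put $\Pi(r)=\sum\Pi(P_i)$, and call $r$ \emph{balanced} if
$\Pi(r)\in M$. Inserting a balanced family preserves admissibility.

The \emph{shape} of $r$ is its list of pumps together with the left-to-right
order of their $2\ell$ blocks. List the Parikh images of the blocks in this
order, and let $B(r)$ be the area of the resulting word. Let
\[ Q(r)=B(r)+q(\Pi(r)). \]
For a single pump, $B(P)=\omega(u,v)$. Both $A(t+r^y)$ and $z(t+r^y)$ are
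polynomials of degree at most $2$ in $y$, with quadratic parts $B(r^y)$ and
$Q(r^y)$. For trees of $G$ their coefficients are integers. When the pumps have
bounded size,
\begin{equation}\label{eq:err}
A(t+r^y)=B(r^y)+O(|t|\cdot|t+r^y|).
\end{equation}

We often replace pairwise disjoint subtrees $s_1,\dots,s_n$ of $t$, listed from
left to right, by trees $s_1',\dots,s_n'$. Let $\Delta_i=\Pi(s_i')-\Pi(s_i)$ and
$\lambda_i(x)=\omega(w_i^-,x)+\omega(x,w_i^+)$, where $w_i^-$ and $w_i^+$ are the
parts of the yield of $t$ before and after $s_i$. By bilinearity, the area
changes by
\begin{equation}\label{eq:repl}
\sum_i\bigl(A(s_i')-A(s_i)\bigr)+\sum_i\lambda_i(\Delta_i)
+\sum_{i<j}\omega(\Delta_i,\Delta_j).
\end{equation}

\head{Schemes and Quadratic Forms.}
A \emph{scheme} is a set of trees $\{t+r^y\mid y\in\nats^\ell\}$. Its yields form
a bounded language. Besides the theorems of Parikh, Dickson and Kruskal, we use
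two known facts.
\begin{description}
\item[(Q1)] A rational quadratic form attains its minimum over a nonempty
rational polytope at a computable rational point \cite{Vavasis}.
\item[(Q2)] It is decidable whether a quadratic equation with integer
coefficients has a solution in natural numbers \cite{GS04}.
\end{description}
The vectors $y$ for which $t+r^y$ is admissible form an effectively semilinear
set. After parametrizing it, (Q2) decides whether a quadratic polynomial in $y$
takes the value $k$ on this set. A slack variable handles values at most $k$.

\head{Saturation and Copositivity.}
An instance is \emph{saturated} if for every pump $P$ and every admissible tree
$t$ there is a family $r$ in $t$ with $\Pi(P)+\Pi(r)\in M$.

\begin{lemma}\label{lem:sat}
The admissible trees of an instance can be effectively covered by finitely many
saturated derived instances.
\end{lemma}
\begin{proof}
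Give each production its own letter. Write the set of Parikh images of
admissible trees as a finite union of linear sets $b+M$. We may assume that the
support of $b$ contains the union $\Gamma$ of the supports of the periods. Fix
one such set. Annotate each variable with the numbers of letters outside
$\Gamma$ in its subtree; these numbers are bounded by $b$. Keep the letters
unchanged. Every pump $P$ now uses only letters of $\Gamma$.

Call a multiset of productions of the unannotated grammar a \emph{circulation}
if each variable occurs in it equally often on left-hand and on right-hand
sides. The vector $\Pi(P)$ is a circulation. So is each period, being the
difference of the Parikh images of two complete trees. Hence
$x=n\sum_j\pi_j-\Pi(P)$ is a circulation supported in $\Gamma$ for large $n$.

Match the right-hand occurrences of each variable in $x$ bijectively with its
left-hand occurrences. Every production of $x$ then has exactly one parent, so
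each connected component has exactly one cycle. Cutting these cycles gives
pumps with total Parikh image $x$. Their variables occur in every admissible
tree, since $b$ is positive on $\Gamma$. They can be attached whatever the
annotation, since they use only $\Gamma$. \qed
\end{proof}

An instance is \emph{copositive} if $Q(r)\geq0$ for every balanced family in an
admissible tree. If $z$ is bounded below on admissible trees, the instance is
copositive. Copositivity passes to derived instances: if $t+nr$ is admissible
for all $n$, then some positive multiple of $\Pi(r)$ lies in $M$, by Dickson's
lemma.

\head{Proof Plan.}
We prove the following theorem.

\begin{theorem}\label{th:main}
Given a context-free language $L$, a semilinear set $\Lambda$, a quadratic cost
$z$ and $k\in\ints$, it is decidable whether some $w\in L$ with
$\Pi(w)\in\Lambda$ satisfies (i) $z(w)\leq k$, and whether some such $w$
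satisfies (ii) $z(w)=k$.
\end{theorem}

It suffices to treat one instance at a time. Section~\ref{sec:relax} defines the
relaxation and studies its optimal trees. Section~\ref{sec:bounded} places them
in finitely many schemes and proves~(i). Section~\ref{sec:exact} proves~(ii), and
Sect.~\ref{sec:appl} gives the applications.

\section{A Parikh-Equivalent Relaxation}\label{sec:relax}

\subsection{Summaries}

Two variables are in the same \emph{component} if each occurs in a sentential
form derived from the other. In a production $X\to aYZ$, a child is \emph{free}
if its sibling is in the component of $X$. This defines the free nodes and free
subtrees of a tree. A node whose sibling is not free lies in a lower component
than its parent. Hence:
\begin{description}
\item[(F)] On any branch, at most $|\vars|$ nodes have a sibling that is not
free.
\end{description}

For each variable $Y$, write the Parikh image of its language as a finite union
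of linear sets, with constants $b_j$ and finite sets $\Gamma_j$ of nonzero
periods. Add variables $Y_j$ with the productions
\[ Y_j\to b_j \qquad\text{and}\qquad
Y_j\to (x/2)\,Y_j\,(x/2)\quad (x\in\Gamma_j). \]
Here $b_j$ and $x/2$ are single letters. In every production of $G$, allow each
free child $Y$ to be replaced by any $Y_j$. Whether a child is free is still
read off the original production.

Trees of the resulting grammar are called \emph{relaxed}, and trees of $G$ are
called \emph{ordinary}. A maximal subtree rooted at some $Y_j$ is a
\emph{summary}. Its yield is a palindrome, so its area is $0$.

Every summary can be replaced by an ordinary subtree with the same Parikh image.
Conversely, let $s$ be a free subtree of a relaxed tree and $r$ a family in $s$,
possibly empty. Then $s$ can be replaced by a summary with Parikh image
$\Pi(s+r)$ and at most $|s+r|$ nodes.

For $D\in\nats\cup\{\infty\}$, and with $\infty\cdot0=0$, let
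\[ z_D(t)=z(t)+D\cdot(\text{number of nodes of $t$ in summaries}). \]
Until the end of Sect.~\ref{sec:bounded}, trees and pumps are relaxed unless
stated otherwise. Saturation and copositivity keep their meaning in terms of
ordinary trees.

\subsection{Canonical Trees}

Let $\Phi(t)$ be the number of pairs of nodes of $t$ of which the first is an
ancestor of the second. Among the finitely many complete trees with a given
Parikh image, minimize $z_D$, then maximize $\Phi$, and then take the
lexicographically least preorder list of productions. The resulting tree is
\emph{$D$-canonical}. A tree is \emph{canonical} if it is $D$-canonical for some
$D$. The $\infty$-canonical trees are ordinary. The constants in this subsection
are computable from their parameters and do not depend on $D$.

\begin{lemma}\label{lem:exch}
Let $t$ be canonical.
\begin{enumerate}
\item[(a)] If $PWP$ occurs in $t$, where $P$ is a simple pump and $W$ is a pump,
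then $W$ is a power of $P$.
\item[(b)] If $t$ has disjoint subtrees $s+r$ and $s'+r'$, where $r$ and $r'$ are
nonempty families of the same shape, then $B(r)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j=0,1,2$, let $t_j$ have $P^jWP^{2-j}$ in place of $PWP$. These trees
have the same Parikh image, and $z_D(t_j)$ and $\Phi(t_j)$ are affine in $j$.
Since $t=t_1$ is canonical, both are constant.

Let $(\rho,\rho')$ and $(\tau,\tau')$ be the preorder lists of $P$ and $W$ before
and after the hole. If $\rho\tau\neq\tau\rho$, then one of $\rho\rho\tau$ and
$\tau\rho\rho$ precedes $\rho\tau\rho$, which is impossible. So
$\rho\tau=\tau\rho$, and then likewise $\rho'\tau'=\tau'\rho'$. Hence $PW=WP$.
Contexts factor uniquely along their spines, so $P$ and $W$ are powers of a
common pump. Since $P$ is simple, that pump is $P$.

(b) Let $t_j$ have the subtrees $s+jr$ and $s'+(2-j)r'$. By \eqref{eq:repl}, the
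coefficient of $j^2$ in $z_D(t_j)$ is $2B(r)$. If $B(r)\leq0$, this function is
concave and minimal at $j=1$, hence constant. But $\Phi(t_j)$ is strictly convex
in $j$, so it is not maximal at $j=1$. \qed
\end{proof}

Let $\mu_K(s)$ be the largest number of pairwise disjoint free proper subtrees of
$s$ of size more than $K$. It equals the number of minimal such subtrees.

\begin{lemma}\label{lem:runs}
For every $K$ there is $C$ such that every subtree $s$ of a canonical tree
contains pairwise disjoint runs with the following properties.
\begin{enumerate}
\item Their pumps have size at most $C$.
\item Their number and the size of the rest of $s$ are at most $C(\mu_K(s)+1)$.
\item At most $C$ of their top nodes lie on any branch. If the top of one run is
an ancestor of the top of another, the second run lies in the hole of the first.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $|s|>K$. Let $U$ be the set of nodes of $s$ whose subtree has size more
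than $K$. Let $U_0\subseteq U$ consist of the root, the free nodes of $U$ and
their ancestors. It is a union of at most $\mu_K(s)+1$ paths from the root. By
(F), at most $|\vars|+2$ nodes of $U\setminus U_0$ are children of nodes of one
such path, and each of them has at most $2^{|\vars|}$ leaves of $U$ below it. So
$U$ has $O(\mu_K(s)+1)$ leaves and forks. The rest of $U$ consists of
$O(\mu_K(s)+1)$ unbranched segments, whose side subtrees have size at most $K$.

Walk down a segment until a variable repeats. This exhibits a simple pump of
bounded size. Select the longest run of this pump that starts there and follows
the segment, and resume the walk at its hole. Only boundedly many nodes are
skipped each time.

No pump is selected twice on a branch of $U$. Otherwise, by
Lemma~\ref{lem:exch}(a), the upper run would be followed on that branch by
another copy of its pump. This copy contains no fork of $U$, because its side
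subtrees have size at most $K$. So the run would have been longer. As only
finitely many pumps can be selected, all three properties follow. \qed
\end{proof}

The next lemma says that long runs are expensive in all but a few places.

\begin{lemma}\label{lem:convex}
For every $K$ there are $\theta>0$ and $C$ with the following property. Let
$s_1,s_2,\dots$ be pairwise disjoint subtrees of a canonical tree. In each $s_i$,
mark at most $K$ disjoint runs whose pumps have size at most $K$. Let $m_i$ be
their total size, and let $w_i=|s_i|-m_i$. Then
$A(s_i)\geq\theta m_i^2-Cw_i^2$ for all but $C$ indices $i$.
\end{lemma}
\begin{proof}
There are finitely many shapes $r$ with at most $K$ pumps of size at most $K$.
Call one \emph{bad} if $B(r^y)\leq0$ for some nonzero vector $y$ of naturals, and
fix such a $y$. Let $J$ bound the entries of the fixed vectors. By (Q1), for all
other shapes $B(r^y)$ is at least a positive constant times $(\sum y_j)^2$.

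Unmark the runs with exponent below $J$. This changes $m_i$ and $w_i\geq1$ by a
bounded amount. By Lemma~\ref{lem:exch}(b), each bad shape is now the shape of
the marked runs of at most one $s_i$. For the other indices, \eqref{eq:err} gives
$A(s_i)\geq\theta'm_i^2-O(w_i(w_i+m_i))$ with $\theta'>0$, which implies the
claim. \qed
\end{proof}

\subsection{Repeated Subtrees}

For an occurrence of a pump $P$ in a tree $s$, let $s-P$ be the result of
deleting it, and let $\gain(P,s)=A(s)-A(s-P)$. Let $f\colon\nats\to\nats$ be
nondecreasing. A tree $s$ is \emph{$f$-tame} if it satisfies two conditions.
\begin{description}
\item[(T1)] $\gain(P,s')\leq f(|P|)$ whenever $s'$ is $s$ or a free subtree of
$s$, and $P$ occurs in $s'$.
\item[(T2)] $\omega(u,\Pi(R))+\omega(\Pi(R),v)\geq0$ whenever a pump with blocks
$(u,v)$ occurs in $s$, the subtree in its hole is free, and the pump $R$ occurs
in that subtree.
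\end{description}

For $E\in\nats$, the \emph{slack} $\sigma_E(t)$ is $z_E(t)$ minus the least value
of $z_E$ on complete trees with Parikh image $\Pi(t)$. We show that a free
subtree is tame if it is repeated often compared with the slack. Otherwise we
could collect pumps from its copies into one summary and save more than the
slack.

\begin{lemma}\label{lem:pool}
For every tree $s$ and $E\in\nats$ there is $C$ such that the following hold for
all canonical trees $t$ and all $n\geq1$.
\begin{enumerate}
\item[(a)] Suppose that $s$ is a free subtree of $t$, and that a pump $P$ occurs in
$s$ and in $n$ further subtrees, all $n+1$ being pairwise disjoint. Then
\[ \gain(P,s)\leq 2B(P)+E|P|+(\sigma_E(t)+C)/n. \]
\item[(b)] If $t$ contains $n$ copies of $s$ and $s$ violates {\rm(T2)}, then
$\sigma_E(t)\geq n^2/C-C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P$ occurs in a subtree $s_i$, its gain in $t$ is
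$\gamma_i=\gain(P,s_i)+\lambda_i(\Pi(P))$. Let $P$ occur in disjoint subtrees
$s_i$ and $s_j$. Deleting it in $s_i$ and doubling it in $s_j$ changes $z_D$ by
$\gamma_j-\gamma_i+2B(P)$. Since $t$ is canonical,
\begin{equation}\label{eq:price}
|\gamma_i-\gamma_j|\leq2B(P).
\end{equation}

(a) Delete the $n$ further occurrences, and replace $s$ by a summary with Parikh
image $\Pi(s)+n\Pi(P)$. This preserves $\Pi(t)$. All $\Delta_i$ are multiples of
$\Pi(P)$, so the last sum in \eqref{eq:repl} vanishes. By \eqref{eq:price}, $z_E$
changes by at most
\[ -n\bigl(\gain(P,s)-2B(P)\bigr)-A(s)+E(|s|+n|P|). \]
The change is at least $-\sigma_E(t)$, which gives (a).

(b) Let the pump $P$, with blocks $(u,v)$, and the pump $R$ violate (T2). Let
$s'$ be the subtree in the hole of $P$. Choose $c\in\nats$ such that
\[ \eta=B(P)+c\bigl(\omega(u,\Pi(R))+\omega(\Pi(R),v)\bigr)<0. \]
Take $(c+1)m+1$ copies of $s$, with $m$ even and as large as possible. In the
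middle copy, insert $P^m$ above $P$ and replace $s'$ by a summary with Parikh
image $\Pi(s')+cm\Pi(R)$. Delete $P$ from $m$ of the other copies and $R$ from
the remaining $cm$, symmetrically about the middle. This preserves $\Pi(t)$.

The first sum in \eqref{eq:repl} is $\eta m^2+O(m)$. The second is $O(m)$,
because by \eqref{eq:price} the values $\lambda_i(\Pi(P))$ differ from one another
by $O(1)$, and so do the values $\lambda_i(\Pi(R))$. The third is the area of a
palindrome, hence $0$. The penalty grows by $O(m)$. Thus
$\sigma_E(t)\geq|\eta|m^2-O(m+1)$. \qed
\end{proof}

\begin{lemma}\label{lem:tame}
For every $f$ there is $K$ such that an $f$-tame tree $s$ with $|s|>K$ has at most
$C(s)$ copies in any canonical tree. The bound $C(s)$ is computable, and $K$ is
computable if $f$ is.
\end{lemma}
\begin{proof}
Suppose that $s$ is $f$-tame and has more than $C(s)$ copies in a canonical
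tree. We take $C(s)\geq1$ larger than the number of exceptions in each of the
finitely many uses of Lemma~\ref{lem:convex} below, and we bound $|s|$ in terms of
$f$.

Let $s'$ be $s$ or a free subtree of $s$. Let $K'$ be the largest size of a free
proper subtree of $s'$, or $0$ if there is none. By Lemma~\ref{lem:runs},
$s'=s''+r^y$, where $s''$ and $r=(P_1,\dots,P_\ell)$ are bounded in terms of $K'$.
Lemma~\ref{lem:convex}, applied to the copies of $s'$, gives
$A(s')\geq\theta|s'|^2-O(|s'|)$. Since $A(s''+r^y)$ is a quadratic polynomial with
bounded coefficients,
\[ \sum_j y_j\,\gain(P_j,s')=2A(s')+O(|s'|). \]
By (T1) the left side is $O(|s'|)$. Hence $|s'|\leq\psi(K')$, for a nondecreasing
function $\psi$ determined by $f$.

Form a chain $s_1\subset s_2\subset\dots\subset s_n=s$, where $s_{i-1}$ is a
largest free proper subtree of $s_i$ and $s_1$ has none. Then
$|s_i|\leq\psi^i(0)$, so it remains to bound $n$. Let $V_i\subseteq\rats^d$ be
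spanned by the Parikh images of the pumps that occur in $s_i$. These spaces
increase with $i$. Colour $i$ by $\dim V_i$ and the root variable of $s_i$.

Suppose that $h\geq1$ later indices have the colour of $i$, the last being $i'$.
The contexts between consecutive subtrees of this colour are pumps
$W_1,\dots,W_h$, each with a free subtree in its hole, and $\Pi(W_j)\in V_i$. Let
$(u_j,v_j)$ be the blocks of $W_j$, and let
$\varphi_j(x)=\omega(u_j,x)+\omega(x,v_j)$. By Lemma~\ref{lem:exch}(b),
\[ \varphi_j(\Pi(W_j))=2B(W_j)>0. \]
So $\varphi_j$ does not vanish on $V_i$. By (T2), the integers
$\varphi_j(\Pi(R))$, for $R$ occurring in $s_i$, are nonnegative, and therefore
one of them is positive. Moreover,
$\gain(R,s_{i'})=\gain(R,s_i)+\sum_j\varphi_j(\Pi(R))$. Summing over all
occurrences of pumps $R$ in $s_i$ and using (T1), we get
\[ h\leq\sum_R\bigl(f(|R|)-\gain(R,s_i)\bigr)\leq F(i). \]
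Here $F$ is a nondecreasing function obtained from the bound on $|s_i|$.

Let $i_1<i_2<\cdots$ be the first occurrences of the colours. Then
$i_{j+1}\leq1+\sum_{l\leq j}(1+F(i_l))$ and $n\leq\sum_l(1+F(i_l))$. The number of
colours is fixed, so $n$ is bounded. \qed
\end{proof}

\section{Constructing a Bounded Set of Optimal Trees}\label{sec:bounded}

\begin{proposition}\label{prop:bounded}
For every $D\in\nats$ one can compute finitely many schemes of complete trees
that contain all $D$-canonical trees. Hence it is decidable whether some
admissible relaxed tree has $z_D\leq k$.
\end{proposition}
\begin{proof}
Choose a computable $f$ with $f(|P|)\geq2B(P)+D|P|+1$ for all pumps $P$, and take
$K$ from Lemma~\ref{lem:tame}. Let $t$ be $D$-canonical, so that $\sigma_D(t)=0$.
We bound $\mu_K(t)$.

Consider the minimal free subtrees $s$ of $t$ of size more than $K$. Each has
$\mu_K(s)=0$. By Lemmas~\ref{lem:runs} and~\ref{lem:convex}, all but boundedly
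many satisfy $A(s)\geq\theta|s|^2-O(|s|)$. All of them satisfy $A(s)\leq D|s|$,
since they could be replaced by summaries. So all but boundedly many belong to a
computable finite set of trees. Each member of this set occurs among them
boundedly often: with enough free copies it is $f$-tame by Lemma~\ref{lem:pool},
taking $E=D$, and then Lemma~\ref{lem:tame} applies.

Thus $\mu_K(t)$ has a computable bound, and Lemma~\ref{lem:runs} places $t$ in one
of finitely many computable schemes. Admissibility depends only on the Parikh
image, so the last assertion follows from (Q2). \qed
\end{proof}

We now compare the relaxation with the original instance. First, summaries
cannot save a quadratic amount, even when they are not charged.

\begin{lemma}\label{lem:linear}
For a saturated copositive instance there is $C$ such that $z(t)\geq-C|t|$ for
all admissible relaxed trees $t$. Moreover, $Q(r)\geq0$ for every balanced family
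$r$ in such a tree.
\end{lemma}
\begin{proof}
We begin with the second assertion. We approximate $mr$, for large $m$, by an
ordinary family. Replace all summaries of $t$ by ordinary subtrees with the same
Parikh images. Do the same inside the pumps of $r$ that are attached outside
summaries, and raise these pumps to the power $m$.

Now consider the pumps of $r$ attached inside one summary of $t$, with variable
$Y_j$. Their blocks are consecutive and their Parikh images form a palindrome.
So in $B(r)$ they act as a single letter $x$, a sum of elements of $\Gamma_j$. Say
the summary stands for the left child in $X\to aYZ$; the other case is
symmetric. This child is free, so there is an ordinary context, possibly empty,
with root $Z$ and hole $X$. Form a pump $P_m$ from this production, this context,
and an ordinary $Y$-tree with Parikh image $b_j+mx$. Attach $P_m$ to the parent
of the summary, below the pumps of $r$ attached there. Its blocks have Parikh
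images $mx+O(1)$ and $O(1)$, and the first takes the place of $x$.

Do this for each summary. The resulting ordinary family has Parikh image
$m\Pi(r)$ plus the sum of the vectors $\Pi(P_0)$. By saturation, adding a family
independent of $m$ makes it balanced. Its value under $Q$ is then
$m^2Q(r)+O(m)$, and copositivity gives $Q(r)\geq0$.

For the first assertion we may take $t$ to be $0$-canonical. Then $t=t_0+r^y$ for
one of finitely many schemes, and $\Pi(t_0+r^y)=b+\sum\nu_j\pi_j$ for some
$\nu\in\nats^e$. Every solution $(y,\nu)$ of this linear system is the sum of one
of finitely many minimal solutions and a solution $(y',\nu')$ of the homogeneous
system. The family $r^{y'}$ is balanced, so
$z(t)=Q(r^{y'})+O(|t|)\geq-C|t|$. \qed
\end{proof}

The next proposition is the central step. The penalties in it may vary and may be
infinite, so the trees need not lie in finitely many schemes.

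\begin{proposition}\label{prop:zero}
Consider a saturated copositive instance. Let $t_1,t_2,\dots$ be admissible
canonical trees such that $N_n=|t_n|\to\infty$ and $z(t_n)$ is bounded above.
Then there are $\varepsilon>0$ and a nonempty balanced family $r$, of fixed shape
and with $Q(r)=0$, such that for infinitely many $n$:
\begin{enumerate}
\item $t_n=t_n'+r$ with $t_n'$ admissible;
\item every pump of $r$ has at least $\varepsilon N_n$ disjoint occurrences in
$t_n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We pass to subsequences freely and write $N$ for $N_n$. By
Lemma~\ref{lem:linear}, $\sigma_0(t_n)=O(N)$.

\emph{Step 1: $o(N)$ runs cover almost all of $t_n$.}
By a diagonal argument we may assume that, for every tree $s$, the number of free
copies of $s$ in $t_n$ divided by $N$ converges. Call $s$ \emph{frequent} if the
limit is positive. Free subtrees of frequent trees are frequent.

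Let $P$ be a pump that occurs in some frequent tree, and fix one such tree. Its
copies provide $\Omega(N)$ occurrences of $P$ in disjoint subtrees. Apply
Lemma~\ref{lem:pool}(a) with $E=0$ to these occurrences, and let $n\to\infty$. This
bounds $\gain(P,s)$, for every frequent $s$ that contains $P$, by a number that
depends on $P$ but not on $s$. There are finitely many pumps of each size, so all
frequent trees satisfy (T1) for a single function $f$. They satisfy (T2) by
Lemma~\ref{lem:pool}(b). By Lemma~\ref{lem:tame}, their sizes are bounded by some
$K$.

For any $K'>K$, the tree $t_n$ has $o(N)$ free subtrees of size in $(K,K']$, and
at most $N/K'$ disjoint subtrees of larger size. Hence $\mu_K(t_n)=o(N)$.
Lemma~\ref{lem:runs} gives $o(N)$ runs, with pumps from a fixed finite set, whose
total size is $N-o(N)$.

\emph{Step 2: boundedly many of these runs suffice.}
The \emph{owner} of a run is the smallest free subtree that contains it, or $t_n$
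if there is none. We always count $t_n$ as an owner. The top of a run is reached
from the root of its owner through nodes that are not free. By (F), such nodes
lie on at most $2^{|\vars|}$ branches. So each owner owns $O(1)$ runs.

Owners are nested only to a bounded depth. Indeed, let $s'\subsetneq s$ be
owners, and consider the top of a run owned by $s$. Either it lies on the path
from the root of $s$ to that of $s'$, or some node of this path has a sibling
that is not free. By Lemma~\ref{lem:runs} and (F), both events occur $O(1)$ times
on a branch.

An owner $s$ meets the runs that start above its root in at most one copy of a
pump. To see this, take such a run that meets $s$. The runs owned by $s$ lie in
its hole, so the root of $s$ is on its spine. This root is in the last copy of
the pump. Otherwise the corresponding node of the next copy would be free too,
and $s$ would own no run.

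We treat the depths $j\geq1$ in decreasing order. Suppose that we have discarded
runs of total size $o(N)$, so that only $O(1)$ runs with owners deeper than $j$
remain. The owners of depth $j$ are pairwise disjoint free subtrees. In each,
mark the runs that it owns. Set aside the $O(1)$ owners that contain a remaining
deeper run, and the $O(1)$ exceptions of Lemma~\ref{lem:convex}. Let
$s_1,\dots,s_\ell$ be the others, with $m_i$ and $w_i$ as in that lemma. Then
$\ell=o(N)$, and $\sum w_i=o(N)$ by the preceding paragraph.

Let $A_i=\max(A(s_i),0)$. Replacing the $s_i$ of positive area by summaries
shows that $\sum A_i\leq\sigma_0(t_n)=O(N)$. Lemma~\ref{lem:convex} gives
$m_i=O(\sqrt{A_i}+w_i)$. By the Cauchy--Schwarz inequality,
\[ \sum_i m_i=O\Bigl(\sqrt{\ell N}+\sum_i w_i\Bigr)=o(N). \]
So we can discard the runs owned by $s_1,\dots,s_\ell$ as well. After boundedly
many rounds, $O(1)$ runs remain, of total size $N-o(N)$.

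\emph{Step 3: the limit direction.}
We may now assume that $t_n=t_n^0+r_0^{y_n}$, where $r_0$ has a fixed shape and
$|t_n^0|=o(N)$. Write $\Pi(t_n)=b+\sum_j\nu_{n,j}\pi_j$. We may assume that
$(y_n,\nu_n)/N$ converges to some $(y,\nu)$. Then $y\neq0$, and
\[ \sum_i y_i\Pi(P_i)=\sum_j\nu_j\pi_j, \]
where the $P_i$ are the pumps of $r_0$. By \eqref{eq:err}, the quadratic form
$y'\mapsto Q(r_0^{y'})$ is at most $0$ at $y$.

Consider the nonnegative solutions of this linear system whose support lies in
that of $(y,\nu)$ and whose entries sum to $1$. They form a rational polytope. By
(Q1) and scaling, there is an integer solution $(y',\nu')$ with such a support,
with $y'\neq0$ and $Q(r_0^{y'})\leq0$. The family $r=r_0^{y'}$ is balanced. For
some $\varepsilon>0$ and all large $n$ we have
$(y_n,\nu_n)\geq\lceil\varepsilon N\rceil(y',\nu')$, which gives both properties.
Finally, $Q(r)\geq0$ by Lemma~\ref{lem:linear}. \qed
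\end{proof}

\head{Iterative Algorithm.}
By Lemma~\ref{lem:sat} we may assume that the instance is saturated. For
$D=0,1,2,\dots$ do the following.
\begin{itemize}
\item If some admissible ordinary tree of size at most $D$ has $z\leq k$, answer
\emph{yes}.
\item If no admissible relaxed tree has $z_D\leq k$, answer \emph{no}.
\end{itemize}
The second test is effective by Proposition~\ref{prop:bounded}, and both answers
are correct. The next proposition shows termination, and so proves
Theorem~\ref{th:main}(i).

\begin{proposition}
If $z>k$ on all admissible ordinary trees of a saturated instance, then there is
$D\in\nats$ such that $z_D>k$ on all its admissible relaxed trees.
\end{proposition}
\begin{proof}
The instance is copositive. Suppose that for every $D$ there is an admissible
tree $t_D$ with $z_D(t_D)\leq k$. Choose it of least size and $D$-canonical. It
contains a summary. By Lemma~\ref{lem:linear}, its summaries have at most
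$(k+C|t_D|)/D$ nodes. Hence $|t_D|\to\infty$, and the summaries have $o(|t_D|)$
nodes.

Apply Proposition~\ref{prop:zero}. By its second property, the pumps of $r$ are
ordinary. Fix $D$ with $t_D=t_D'+r$ and $t_D'$ admissible. Since $Q(r)=0$, the
function $m\mapsto z_D(t_D'+mr)$ is affine. It exceeds $k$ at $m=0$, by
minimality of $t_D$, and is at most $k$ at $m=1$. So it tends to $-\infty$.

Replace the summaries of $t_D'$ by ordinary subtrees with the same Parikh
images. This changes the function by a constant. We obtain admissible ordinary
trees of arbitrarily low cost, a contradiction. \qed
\end{proof}

\section{From Thresholds to Exact Values}\label{sec:exact}

In this section all trees and pumps are ordinary. For a pump with blocks $(u,v)$,
call $(\Pi(u),\Pi(v))$ its \emph{vector}, and let $A^\circ=A(u)+A(v)$. Replacing a
pump in a tree by one with the same variable and vector changes $z$ by the
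difference of their values $A^\circ$. If $P$ and $W$ have the same variable and
have blocks $(u,v)$ and $(u',v')$, then
\begin{equation}\label{eq:prod}
A^\circ(PW)=A^\circ(P)+A^\circ(W)+\Omega(P,W),
\end{equation}
where $\Omega(P,W)=\omega(u,u')-\omega(v,v')=-\Omega(W,P)$.

\subsection{Rigid Grammars}

A grammar is \emph{rigid} if $A^\circ(P+r^y)$ is affine in $y$ for every pump $P$
and every family $r$ in $P$. Attaching two pumps at the root of $P$ shows that
$\Omega$ vanishes in a rigid grammar.

Rigidity is decidable. It suffices to consider families of at most two pumps.
One can list their possible variables, and the possible orders of their blocks
and the hole of $P$. In each case a given quadratic form must vanish on the
vectors of such pumps, which form an effectively semilinear set.

\begin{lemma}\label{lem:rigid}
For an instance with a rigid grammar, it is decidable whether some admissible
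tree has cost $k$.
\end{lemma}
\begin{proof}
Among the complete trees with a given Parikh image \emph{and} a given cost, let
$t$ maximize $\Phi$ and then be lexicographically least. We place all these trees
in finitely many computable schemes, after which (Q2) applies. Since $\Omega=0$,
the proof of Lemma~\ref{lem:exch}(a) applies to $t$. So does
Lemma~\ref{lem:runs}, whose proof uses no other property of canonical trees. It
remains to bound $\mu_K(t)$ for $K=2^{|\vars|+1}$.

Every tree of size more than $K$ contains a pump of size at most $2K+1$. So if
$\mu_K(t)$ is large, many disjoint subtrees contain the same such pump $R$. Some
branch then has many side subtrees that contain $R$. We may take them all on the
same side, and with the same variable at their parents. Cutting the branch at
these parents gives a product of pumps $W_1\cdots W_h$ in $t$, where each $W_i$
contains $R$ in a subtree on that side. The number $h$ grows effectively with
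$\mu_K(t)$.

Let $\delta_i=A^\circ(W_i)-A^\circ(W_i-R)$. By rigidity, doubling this occurrence
of $R$ also adds $\delta_i$ to $A^\circ$. Again by rigidity, $\delta_i$ is
unchanged when we delete from $W_i$ a pump disjoint from $R$. Such deletions lead
to a pump of bounded size, so $|\delta_i|$ has a computable bound.

If $h$ is large, then $\delta_i=\delta_j$ for some $i\neq j$. By \eqref{eq:prod},
moving $R$ from $W_i$ to $W_j$, or from $W_j$ to $W_i$, preserves the Parikh image
and the cost. As in Lemma~\ref{lem:exch}(b), one of the two moves increases
$\Phi$. This contradiction bounds $h$, and hence $\mu_K(t)$. \qed
\end{proof}

A pump $S$ is \emph{flexible}, with \emph{step} $g\in\ints\setminus\{0\}$, if
there is $\theta>0$ with the following property. For all large $n$ and all
integers $0\leq j\leq\theta n^2$, some pump with the variable and the vector of
$S^n$ has $A^\circ=A^\circ(S^n)+jg$.

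\begin{lemma}\label{lem:flex}
A grammar that is not rigid has a flexible pump.
\end{lemma}
\begin{proof}
Suppose that $\Omega(P,W)\neq0$ for some $P$ and $W$. Adjacent swaps turn
$(PW)^n$ into $P^nW^n$ in $n(n-1)/2$ steps, each of which adds $2\Omega(P,W)$ to
$A^\circ$. So $PW$ is flexible.

Suppose now that $\Omega=0$. Take $P$ and $r$ such that, for $P_j=P+jr$, the
coefficient $c$ of $j^2$ in $A^\circ(P_j)$ is nonzero. If $j_1+\dots+j_n=n$, then
$P_{j_1}\cdots P_{j_n}$ has the vector of $P_1^n$, and by \eqref{eq:prod}
\[ A^\circ(P_{j_1}\cdots P_{j_n})=A^\circ(P_1^n)+2c\sum_i\binom{j_i}{2}. \]
By Gauss's theorem on triangular numbers, every $j\in\nats$ equals
$\binom{j_1}2+\binom{j_2}2+\binom{j_3}2$ with $1\leq j_i\leq\sqrt{2j}+1$. For
$j\leq n^2/32$ and large $n$ we have $j_1+j_2+j_3\leq n$, and we can complete the
list with zeros and ones. So $P_1$ is flexible. \qed
\end{proof}

\subsection{Interpolation}

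\head{Cones.}
For trees, or for pumps, write $t\preceq t'$ if $t'=t+r$ for some family $r$.
For a fixed root variable this is the homeomorphic embedding of trees labelled
by productions, with the hole treated as a leaf label. By Kruskal's theorem it is
a well-quasi-order. If $t\preceq t'$, every family in $t$ is also a family in
$t'$, of the same shape.

Combining this order with Dickson's lemma on the coefficients of the periods, we
get finitely many admissible trees $t_0$ such that every admissible tree is some
$t_0+r$ with $r$ balanced. They can be found by enumeration. Indeed, whether a
given finite set has this property is an emptiness question for a Boolean
combination of regular and semilinear conditions, which Parikh's theorem decides.

Decorating the nodes of $t_0$ with distinct labels gives an instance whose
admissible trees are exactly the trees $t_0+r$ with $r$ balanced. We call it a
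\emph{cone}. It suffices to prove Theorem~\ref{th:main}(ii) for cones. Cones have
the following amalgamation property. If $t$ and $t'=t_0+r'$ are admissible and
$g\neq0$, then $t+|g|r'$ is admissible, lies above both $t$ and $t'$, and has
cost congruent to $z(t)$ modulo $g$.

A \emph{stretched copy} of a pump $S$ in a tree is an occurrence of a pump
$S'\succeq S$. The trees with $\ell$ disjoint stretched copies of $S$ form a
regular set $U_\ell(S)$.

\begin{lemma}\label{lem:interp}
Consider a cone in which no admissible tree has cost $k$. Let $S$ be flexible
with step $g$. Let $T_\ell$ be the set of admissible trees in $U_\ell(S)$ with
$z\equiv k\pmod g$. Then for some $\ell$ the cost is bounded above or bounded
below on $T_\ell$.
\end{lemma}
\begin{proof}
Suppose that the cost is unbounded in both directions on every $T_\ell$. We
construct an admissible tree of cost $k$.

We first explain how to \emph{unstretch} a copy. Let $t=t^-+h^-$, and suppose that
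a pump $H$ of $h^-$ contains a stretched copy $S'=S+r'$. Define a family $h$ in
$t$ as follows. Attach the other pumps of $h^-$, and the pumps of $r'$, next to
their occurrences in $t$. Attach $H-S'$, if it is nonempty, at the top of $H$, and
attach $S$ at the top of $S'$. Then $S$ is a member of $h$, and
$\Pi(h)=\Pi(h^-)$. More precisely, inserting $nh$ multiplies the Parikh image of
each block of $h^-$ by $n+1$.

\emph{Case 1: the cone is copositive neither for $z$ nor for $-z$.}
Take $t\in T_\ell$ with $\ell>|t_0|$, and write $t=t_0+h^-$ with at most one pump
at each node. Some stretched copy avoids the nodes of $t_0$, so it lies in a pump
of $h^-$. Unstretching gives a balanced family $h$ in $t$ that contains $S$. By
amalgamation we may enlarge $t$, keeping $z(t)\equiv k\pmod g$, so that it also
has balanced families $r_-$ and $r_+$ with $Q(r_-)<0<Q(r_+)$. Multiply the three
families by $|g|$. Choose $c\in\nats$ with $Q(h+cr_-)<0<Q(h+cr_+)$.

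Consider the admissible trees $t+nh+(cn-j)r_-+jr_+$ for $0\leq j\leq cn$. Their
costs are congruent to $k$ modulo $g$, and consecutive costs differ by $O(n)$. For
large $n$ the first cost is below $k$ and the last is above $k$. So costs within
$O(n)$ of $k$ occur on both sides of $k$. All these trees contain $S^n$, and
flexibility turns one of them into a tree of cost $k$.

\emph{Case 2: the cone is copositive for $z$ or for $-z$.}
By symmetry, assume the former. We first find one direction of descent that
works in the presence of arbitrarily many stretched copies.

Restrict to the trees with $z\equiv k\pmod g$, and decorate each by selecting the
top nodes of some set of disjoint stretched copies of $S$. This is a regular
condition. Split the result into saturated instances by Lemma~\ref{lem:sat}. They
are copositive, and in them the Parikh image determines the number of selected
nodes. One of them contains, for infinitely many $\ell$, an admissible tree
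$t_\ell$ with exactly $\ell$ selected nodes and $z(t_\ell)\leq-\ell^4$. Choose
$t_\ell$ of least size and $\infty$-canonical. Since $|z(t)|=O(|t|^2)$, we have
$\ell=o(|t_\ell|)$.

Apply Proposition~\ref{prop:zero}. By its second property, the family $r$ contains
no selected node. By minimality of $t_\ell$, deleting $r$ raises the cost. So the
affine function $m\mapsto z(t_\ell+mr)$ has negative slope, for infinitely many
$\ell$. Forget the selection, and replace $r$ by a multiple that is balanced in
the cone and whose slopes are divisible by $g$.

Regard the attachment points of $r$ as extra unary nodes with distinct labels.
By Kruskal's theorem and Dickson's lemma, we may pass to a subsequence in which
each later tree is obtained from each earlier one by inserting a balanced family
$h^-$. Write $Q(mr+h^-)=Q(h^-)+m\kappa$. Then $\kappa\geq0$ by copositivity, and
each insertion of $h^-$ adds $\kappa$ to the slope of $r$. Thus the slopes are
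negative integers that do not decrease, so they are eventually constant. Let
$-\sigma$ be their final value.

Fix a tree $t^-$ of the subsequence with this slope. Take a later tree
$t=t^-+h^-$ that has more disjoint stretched copies than $t^-$ has nodes, counting
the extra ones. Then $\kappa=0$, and some stretched copy lies within one pump of
$h^-$. Unstretch it to obtain $h$. The slope of $r$ depends only on the Parikh
images of the factors into which its blocks cut the yield. These are the same in
$t+nh$ as in $t^-+(n+1)h^-$. So the slope in $t+nh$ is $-\sigma$, and it remains so
when $S^n$ is replaced by a pump with the same vector.

Let $n$ be a large multiple of $|g|$. Such replacements give admissible trees
whose costs are congruent to $k$ modulo $g$ and form a progression with difference
$g$ and at least $\theta n^2$ terms. These trees have size $O(n)$. By
Lemmas~\ref{lem:sat} and~\ref{lem:linear}, their costs are at least $-O(n)$. Hence
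the top $\sigma$ terms exceed $k$. Since $g$ divides $\sigma$, one of them is
congruent to $k$ modulo $\sigma$. Inserting a suitable multiple of $r$ lowers it to
$k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(ii)]
Fix a cone. A \emph{certificate} consists of a modulus $m\geq1$ and three regular
sets of trees $R_0$, $R_>$, $R_<$, given by automata, such that:
\begin{enumerate}
\item the three sets cover the complete trees with $z\equiv k\pmod m$;
\item $z>k$ on the admissible trees of $R_>$, and $z<k$ on those of $R_<$;
\item the product grammars for $R_0$ are rigid, and no admissible tree of $R_0$ has
cost $k$.
\end{enumerate}
These conditions are decidable, by Theorem~\ref{th:main}(i) and
Lemma~\ref{lem:rigid}. We search in parallel for an admissible tree of cost $k$
and for a certificate. A certificate excludes such a tree, so it remains to show
that one exists when there is no such tree.

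By Kruskal's theorem there are finitely many flexible pumps $S_1,\dots,S_n$ such
that every flexible pump lies above one of them. Choose $\ell$ large enough for
Lemma~\ref{lem:interp} to apply to each $S_i$. Let $m$ be a common multiple of
their steps that exceeds the distances from $k$ to the bounds given by the lemma.
For each $i$, the admissible trees of $U_\ell(S_i)$ with $z\equiv k\pmod m$ then all
have $z>k$ or all have $z<k$. Accordingly, put the trees of $U_\ell(S_i)$ with
$z\equiv k\pmod m$ into $R_>$ or into $R_<$.

Let $R_0$ be the complement of $\bigcup_iU_\ell(S_i)$. Suppose that a product
grammar for $R_0$ is not rigid. By Lemma~\ref{lem:flex} it has a flexible pump $S$.
Its projection to the grammar of the cone is flexible too, and so lies above some
$S_i$. All variables are reachable and productive, so $S^\ell$ occurs in a tree of
$R_0$. That tree belongs to $U_\ell(S_i)$, a contradiction. \qed
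\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Recursive Counter Programs with an Accumulator}

A configuration is a pair $(x,y)\in\ints^m\times\ints$. An instruction $a$ is given
by a vector $\delta_a\in\ints^m$ and an affine function $f_a$ with integer
coefficients. It performs
\[ y:=y+f_a(x);\qquad x:=x+\delta_a. \]
A program is a context-free language $L$ of instruction sequences, as in
\cite{GMM}. It may thus use unbounded recursion and finite data, but it does not
test $x$ or $y$.

\begin{corollary}
Given such a program, an initial configuration $(x_0,y_0)$, a Presburger-definable
set $T\subseteq\ints^m$ and $k\in\ints$, it is decidable whether some word of $L$
leads to a configuration with $x\in T$ and $y=k$. The same holds for $y\leq k$ and
for $y\geq k$.
\end{corollary}
\begin{proof}
Let $f_a'$ be the linear part of $f_a$. After $a_1\cdots a_n$ we have
\[ x=x_0+\sum_i\delta_{a_i},\qquad
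y=y_0+\sum_jf_{a_j}(x_0)+\sum_{i<j}f'_{a_j}(\delta_{a_i}). \]
So $x\in T$ is a semilinear condition on the Parikh image, and $y-y_0$ is a
quadratic cost. \qed
\end{proof}

\subsection{Context-Free Subsets of Heisenberg Groups}

The group $H_{2n+1}(\ints)$ is $\ints^n\times\ints^n\times\ints$ with the product
\[ (a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+a\cdot b'). \]

\begin{corollary}\label{cor:heis}
Given $n$, a morphism $\varphi\colon\Sigma^*\to H_{2n+1}(\ints)$, a context-free
language $L\subseteq\Sigma^*$ and a group element $h$, it is decidable whether
$h\in\varphi(L)$.
\end{corollary}
\begin{proof}
The first $2n$ coordinates of $\varphi(w)$ are linear in $\Pi(w)$, and the last is
a quadratic cost. \qed
\end{proof}

\head{Limits.}
Theorem~\ref{th:main} does not extend to an arbitrary number of simultaneous
costs. For some fixed $e$, the knapsack problem in $H_3(\ints)^e$ is undecidable
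\cite{KLZ}, and it is an instance with $e$ quadratic costs over a bounded regular
language. We do not settle the case of two costs.

Nor does the theorem extend to one cost that counts scattered subwords of length
up to three. This follows from a standard sum-of-squares encoding. Take a
nondeterministic machine with integer counters, increments, decrements and zero
tests. Its halting problem is undecidable, since positivity of a counter can be
checked by moving its contents to an auxiliary counter and back. Its halting
control paths form a regular language. Along a path, add up the squares of the
tested counter values. This sum is an integer combination of numbers of scattered
subwords of length at most three, and it is at most $0$ exactly when all tests
succeed.

\end{document}
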